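# Black-box optimization of unimodal functions in high dimension: a quadratic law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much harder noisy unimodal optimization is in many dimensions than in one. The volumes of the level sets of the objective define a number $H$, which is essentially the sample complexity of the one-dimensional problem with the same volumes. We give a parameter-free, polynomial-time algorithm that finds an approximate *global* maximum of any unimodal (quasi-concave) function on $[0,1]^d$ from $\tilde O(d^4H^2)$ samples. No concavity, smoothness or continuity is assumed. We then prove that the exponent 2 is exact: for every $\gamma<2$, a guarantee of the form $C(d)H^\gamma$ forces $C(d)$ to be exponential in $d$.

## 1 BLACK-BOX OPTIMIZATION IN MANY DIMENSIONS

We study the problem

$$\max_{x\in[0,1]^d}F(x),\qquad F(x)=\mathbb E_z[f(x,z)],$$

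when the only available operation is to choose $x$ and observe $f(x,z)$ for a fresh random $z$. For concave $F$, polynomially many samples suffice [Agarwal et al., 2011]. Concavity is fragile, however. Even a monotone rescaling of the objective can destroy it.

Cutkosky et al. [2023] presented evidence that hyperparameter-tuning objectives have the weaker property of unimodality, and designed an adaptive algorithm for one variable. For several variables they used coordinate ascent, which guarantees only a coordinatewise local optimum. The first problem they leave open is to find a method that treats the coordinates jointly. They also ask for an $\varepsilon^{-2}$ sample bound when the objective happens to be concave.

Behind the first problem is a basic question: *does unimodality remove the curse of dimensionality?* A uniform rate cannot answer it. A constant function with one small bump is unimodal and Lipschitz, and finding the bump takes exponentially many samples. But a bump of the same volume is equally hard to find on a line, so this example says nothing about dimension. We therefore compare each $d$-dimensional problem with the one-dimensional problem whose level sets have the same volumes.

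Our contributions are the following.

- In Section 3 we give an algorithm that uses $\tilde O(d^4H^2)$ samples (Theorem 1), where $H$ measures the one-dimensional complexity (Theorem 2). If the objective has no wide plateaus, the bound improves to $\tilde O(d^4H)$. The algorithm needs no problem parameters, tolerates small departures from unimodality, and attains the $\varepsilon^{-2}$ rate on concave functions.
- In Section 4 we prove that no algorithm can lower the exponent 2 without paying a factor exponential in $d$ (Theorem 3). This holds even with unlimited computation and full knowledge of the level-set volumes.
- Our upper bound assumes unimodality along every line, while Cutkosky et al. assume it along coordinate directions. In Section 4 we also show that under their definition no polynomial bound in $H$ holds, even for $d=2$ (Theorem 4).

## 2 DEFINITIONS AND SETTING

A *sample* at $x\in[0,1]^d$ is an independent observation in $[0,1]$ with mean $F(x)$. An algorithm with budget $B$ takes at most $B$ samples adaptively and returns a point $\hat x$. All functions are measurable. The letter $C$ denotes absolute constants, and $\tilde O(X)$ hides a fixed power of $\log X$.

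**Definition 1 (Unimodality).** *A function $F:[0,1]^d\to[0,1]$ is unimodal if every set $\{F\ge t\}$ is convex.*

**Definition 2 (Profile).** *The profile of $F$ is $v(t)=\operatorname{vol}\{F\ge t\}$. Its top value and dyadic quantiles are*

$$F_*=\sup\{t:v(t)>0\},\qquad q_k=\max\{t:v(t)\ge 2^{-k}\}\quad(k\ge0).$$

The profile is the distribution of the values seen by random search. For continuous $F$ we have $F_*=\max F$. Given $0<\varepsilon\le F_*$, put $\tau=F_*-\varepsilon$ and call $x$ *$\varepsilon$-optimal* if $F(x)>\tau$.

**Definition 3 (Hardness).** *Let $m$ be the first index with $q_m\ge\tau$. Define*

$$h_k=\min_{j\ge1}\frac{2^j}{\big(q_{k+j}-\min\{q_k,\tau\}\big)^2},\qquad H=H(v,\varepsilon)=\sum_{k=0}^m h_k .$$

*When the minimum is restricted to $j\le J$, write $h_{k,J}$ and $H_J$.*

To interpret $h_k$, suppose that we can draw uniformly from the best $2^{-k}$ fraction of the cube. One draw in $2^j$ is better than $q_k$ by $\Delta=q_{k+j}-q_k$, and recognizing such a draw costs about $\Delta^{-2}$ samples per candidate. This is the tradeoff familiar from the search for a biased coin [Chandrasekaran and Karp, 2014]. Large $j$ is useful when $F$ has a wide, nearly flat region.

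Finally, let $B_d(v,\varepsilon)$ be the smallest budget with which some algorithm returns an $\varepsilon$-optimal point with probability at least $1/2$, for every unimodal $F$ on $[0,1]^d$ with profile $v$ and every noise law. This algorithm may depend on $v$ and $\varepsilon$.

## 3 ALGORITHM AND ANALYSIS FOR $d$-DIMENSIONAL FUNCTIONS

### 3.1 PREVIOUS WORK

Golden section search [Kiefer, 1953] and its noisy versions [Yu and Mannor, 2011, Combes et al., 2020, Cutkosky et al., 2023] repeatedly discard an end of an interval. Discarding half-spaces is a poor substitute in high dimension. If the next level set is a concentric ball with half the volume of the current ball, any half-space that avoids it removes only an exponentially small fraction of the volume.

An alternative is to sample from successive level sets. This idea underlies pure adaptive search [Zabinsky and Smith, 1992] and nested sampling [Skilling, 2006]. With exact evaluations it can be implemented by random walks [Bertsimas and Vempala, 2004, Foster and Jensen, 2012]. Linz and Zabinsky [2022] study noisy versions in which the sampling distributions are taken as given.

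For noisy *concave* objectives, Liang et al. [2014] and Belloni et al. [2015] obtain polynomial bounds from random walks, and $\tilde O(d^{2.71}/\varepsilon^2)$ samples are now known to suffice [Obozov et al., 2026]. Beyond concavity, Golovin et al. [2020] and Scheinberg and Xiong [2026] use comparisons together with regularity conditions on the level sets. We know of no earlier guarantee that is polynomial in $d$ and covers all noisy unimodal functions.

Our random walk is the proximal sampler [Lee et al., 2021, Chen et al., 2022] in the In-and-Out form of Kook et al. [2024]. Its analysis uses their method for counting rejections and a variance inequality of Klartag [2023]. The new difficulty is that a noisy test can confuse a level set with one of exponentially larger volume. **Our algorithm searches for a level and a precision at which this provably does not happen.**

### 3.2 ALGORITHM

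Given a budget $B$ and a failure probability $\delta$, set

$$L=\lceil C_0\log(2dB/\delta)\rceil,\qquad n_0=dL^4,\qquad \sigma=\frac1{dL},\qquad T=3d^3L^5,$$

where $C_0$ is a sufficiently large absolute constant. We use two primitives.

- $\mathrm{Est}(x,\eta)$ returns the average $\hat F$ of $4L^3/\eta^2$ samples at $x$. It records the lower confidence bound $\hat F-\eta$ as a *score* of $x$. Outside the cube it returns $-\infty$ and is charged the same cost.
- $\mathrm{Test}(x,t,\eta)$ computes $\hat F=\mathrm{Est}(x,\eta)$ and accepts with probability $\min\{1,e^{L(\hat F-t)/\eta}\}$.

The algorithm maintains a *state* $(t,\eta,\Sigma)$, consisting of a level, a precision and a covariance estimate. It also keeps a *seed* point from which the walk continues.

> **Algorithm 1: Draw**
>
> A *step* from $X$ samples $Y\sim\mathcal N(X,\sigma^2\Sigma)$. It then samples $X'\sim\mathcal N(Y,\sigma^2\Sigma)$ repeatedly until $\mathrm{Test}(X',t,\eta)$ accepts, and moves to $X'$.
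>
> 1. Take $T$ steps from the seed and output the point reached.
> 2. Take $T$ more steps and make the point reached the new seed.

The test essentially accepts all of $\{F\ge t+\eta\}$ and nothing outside $\{F\ge t-\eta\}$. The walk mixes rapidly when these two sets have comparable volumes. Line 4 below certifies this for the next state, and also certifies that the volume has dropped.

> **Algorithm 2: Level Ascent with Parameter $J$**
>
> 1. Set $(t,\eta,\Sigma)=(-1,1,I/12)$. Choose the seed uniformly in the cube.
> 2. Begin a *phase*. For $i=1,2,\dots$ and, for each $i$, for $j=1,\dots,\min\{i,J\}$, perform the *round* in lines 3–4.
> 3. Put $\eta'=2^{-(i-j)/2}$ and $N=2^{j+4}n_0$. Draw $N$ points and apply $\mathrm{Est}(\cdot,\eta')$ to each. Let $c(s)$ be the number of estimates that are at least $s$.
> 4. Look for $t'\in\eta'\mathbb Z$ such that
> $$t'-\eta'\ge t+\eta,\qquad c(t'+2\eta')\ge n_0,\qquad c(t'-2\eta')\le\min\{3c(t'+2\eta'),\,N/3\}.$$
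> If there is one, take the smallest and go to line 5.
> 5. Draw fresh points until $2n_0+1$ of them, $X_0,\dots,X_{2n_0}$, have passed $\mathrm{Test}(\cdot,t',\eta')$.
> 6. Set $(t,\eta)=(t',\eta')$ and $\Sigma=\frac1{n_0}\sum_{r=1}^{n_0}(X_{2r}-X_{2r-1})(X_{2r}-X_{2r-1})^\top$. Make $X_0$ the seed and go to line 2.

It remains to remove the parameter $J$. Like Cutkosky et al. [2023], we select the output by its lower confidence bound.

> **Algorithm 3: Unimodal Optimization**
>
> 1. For each $J=1,\dots,\lfloor\log_2B\rfloor$, run $\lceil\log_2(2/\delta)\rceil$ independent copies of Algorithm 2. Stop each copy before its cost exceeds $B/L^2$.
> 2. Return the point with the highest score, or any point if no score was recorded.

### 3.3 CONVERGENCE ANALYSIS

**Theorem 1.** *Let $F$ be unimodal, and suppose that for some $J\ge1$,*

$$B\ \ge\ d^4\,2^JH_J\,L^{20}.\tag{1}$$

*Then Algorithm 3 returns an $\varepsilon$-optimal point with probability at least $1-\delta$, using $O(d^2B)$ arithmetic operations and random variates. In particular, it suffices that*

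$$B\ \ge\ d^4H^2L^{20}.$$

*If the means of the samples are only within $\zeta$ of $F$, where $\zeta\le L^{-3}(\max_{k\le m}h_{k,J})^{-1/2}$, then under (1) the output satisfies $F(\hat x)>\tau-\zeta$ with the same probability.*

The square arises as a product. Crossing a plateau can take up to $H$ draws, and each draw can require tests that cost up to $H$ samples. In one dimension an interval is located once and then sampled for free, so these costs add. The next result confirms this and shows that $H$ is necessary in every dimension.

**Theorem 2.** *For every profile, $B_1(v,\varepsilon)\le CH\log H$. If $v$ is the profile of a function with values in $[1/4,3/4]$, then for every $d\ge1$,*

$$H(v,\varepsilon)\le C\big(B'\log(B'+2)+\varepsilon^{-2}\big),\qquad B'=B_d(v,\varepsilon/2).$$

The restriction on the values keeps Bernoulli noise from degenerating. Combining the two theorems eliminates $H$.

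**Corollary 1.** *For every such profile,*

$$B_d(v,\varepsilon)=\tilde O\Big(d^4\big(B_1(v,\varepsilon/2)+\varepsilon^{-2}\big)^2\Big),$$

*and Algorithm 3 attains this bound without knowing $v$ or $\varepsilon$.*

Thus a family of such profiles can be optimized with $\mathrm{poly}(d,1/\varepsilon)$ samples exactly when $H\le\mathrm{poly}(d,1/\varepsilon)$. In that case it can also be optimized in polynomial time. Here is one example.

**Corollary 2.** *Let $F=g\circ\phi$, where $\phi:[0,1]^d\to[0,1]$ is continuous and concave. Suppose that $g:[0,1]\to[0,1]$ satisfies $g(y)-g(x)\ge\kappa(y-x)^\rho$ for all $x<y$, where $\kappa>0$ and $\rho\ge1$ is fixed. With budget $\tilde O(d^{5+2\rho}\kappa^{-2}\varepsilon^{-2\rho})$ and constant $\delta$, Algorithm 3 returns $\hat x$ with $\phi(\hat x)>\max\phi-\varepsilon$ with probability at least $1-\delta$.*

The link $g$ is unknown and may be discontinuous. For concave $F$ the bound is $\tilde O(d^7/\varepsilon^2)$. This has the optimal order in $\varepsilon$, although algorithms designed for concave functions have a better power of $d$.

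## 4 LOWER BOUNDS VIA HIDDEN PEAKS

One might hope to avoid the square by first learning enough about a level set to sample from it cheaply. This is impossible.

**Theorem 3.** *For every $\gamma\in(0,2)$ there is $c>0$ with the following property. For all sufficiently large $d$ there is a profile $v$, of a unimodal function with values in $[1/4,3/4]$, such that*

$$B_d(v,1/8)\ \ge\ e^{cd}\,\max\{H(v,1/8),\,B_1(v,1/16)\}^{\gamma}.$$

So the exponent 2 is optimal in both Theorem 1 and Corollary 1.

The hard functions have a gentle slope that leads up to a convex plateau, and on the plateau sits a peak. For a large number $M$, resolving the slope at one point costs about $M$ samples, and the peak fills about $1/M$ of the plateau. Hence $H\approx M$.

The peak, however, is one of $M^2$ disjoint convex bodies, so guessing it takes $M^2$ samples. The plateau contains the peak and therefore leaks its location. We arrange that any fixed point is affected by this leak with probability at most $1/M$. Reading the leak from the slope then also takes $M^2$ samples.

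The obstacle is convexity, since taking convex hulls in high dimension usually creates a great deal of volume. To control it, associate with a random compact convex set $P$ the function

$$G_P(x)=\inf_{\xi}\ \mathbb E\exp\Big(\max_{y\in P}\langle\xi,y-x\rangle\Big).\tag{2}$$

This is a set-valued version of the Chernoff bound on half-space depth (see Brazitikos et al. [2024]). It is a log-concave majorant of $\Pr(x\in P)$, so $\int G_P\ge\mathbb E\operatorname{vol}P$. The key fact is that equality can nearly hold when $P$ ranges over many *disjoint* bodies.

**Lemma 1.** *For every sufficiently large $D$ there are pairwise disjoint convex bodies $P_1,\dots,P_D\subset[0,1]^D$ of common volume $w>0$ with two properties. First, every permutation of the coordinates that sends $j$ to $j'$ maps $P_j$ to $P_{j'}$. Second, if $P$ is a uniformly random one of these bodies, then*

$$\int G_P\le e^{6\sqrt{\log D}}\,w .$$

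The peaks in Theorem 3 are products of these bodies. Goyal and Rademacher [2009] used hidden peaks and products to bound the cost of learning a convex body from random points.

Our last result concerns the coordinatewise definition of Cutkosky et al. [2023].

**Theorem 4.** *For every even $s\ge2$ there is a family of functions on $[0,1]^2$, each unimodal along all axis-parallel lines, with a common profile satisfying $H(v,1/4)\le16s^3$. Finding a $1/4$-optimal point with probability $1/2$ on this family requires at least $2^{s/2}-1$ evaluations, even without noise.*

## 5 CONCLUSION

Up to polynomial factors in $d$, passing from one dimension to many at most squares the sample complexity of unimodal optimization, and there are profiles on which it does. A single efficient algorithm attains the upper bound.

We have not optimized the constants, the logarithms or the factor $d^4$, and we make no claim about practical performance. The best power of $d$ remains open, as does the corresponding question for cumulative regret.

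## A PROOFS FOR SECTION 3

Write $\operatorname{Cov}(K)$ for the covariance of the uniform law on a convex body $K\subset\mathbb R^d$. We use four published facts.

- **(F1)** The uniform law on $K$ has Poincaré constant at most $C\log(d+1)\|\operatorname{Cov}(K)\|_{\rm op}$ [Klartag, 2023, Theorem 1.2].
- **(F2)** If $\operatorname{Cov}(K)=I$, then $K$ lies between the balls of radii $1$ and $d+1$ about its centroid [Kannan et al., 1995].
- **(F3)** If $X$ is log-concave with mean $0$ and covariance $I$, then each marginal in a unit direction has density at most $1$, and $\Pr(|X|>r\sqrt d)\le e^{1-r}$ [Lovász and Vempala, 2007].
- **(F4)** Take $n$ i.i.d. positive semidefinite matrices of norm at most $R$ whose mean lies between $\alpha I$ and $\beta I$. Their average lies between $\alpha I/2$ and $2\beta I$, except with probability $2de^{-n\alpha/(8R)}$ [Tropp, 2012].

Since $C_0$ is large, $L$ exceeds any absolute constant that we need.

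### A.1 THE SAMPLER

For a state $(t,\eta,\Sigma)$ let $S_{\rm in}=\{F\ge t+\eta\}$ and $S_{\rm out}=\{F\ge t-\eta\}$. Put $C_1=2^{12}$, and call the state *good* if

$$0<\operatorname{vol}S_{\rm out}\le4\operatorname{vol}S_{\rm in},\qquad C_1^{-1}\operatorname{Cov}(S_{\rm out})\preceq\Sigma\preceq C_1\operatorname{Cov}(S_{\rm out}).$$

The initial state is good.

An *ideal estimate* is the output of $\mathrm{Est}(x,\eta)$ clipped to $[F(x)-\eta/L,\,F(x)+\eta/L]$. An *ideal test* uses an ideal estimate and rejects every point outside $S_{\rm out}$. Let $a(x)$ be its acceptance probability, let $Z=\int a$, and let $\pi$ be the law with density $a/Z$. Then

$$\mathbf 1_{S_{\rm in}}\le a\le\mathbf 1_{S_{\rm out}},\qquad e^{-1}\psi\le a\le e\psi,\quad\text{where }\psi=\min\{1,e^{L(F-t)/\eta}\}\,\mathbf 1_{S_{\rm out}}.\tag{3}$$

**Lemma 2.** *Run Algorithm 1 in a good state, with ideal tests and a seed of law $\pi$.*

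1. *Given the seed, consider the total variation distance between the law of (output, new seed) and $\pi\otimes\pi$. Its expectation is at most $2e^{-L}$.*
2. *There is a set $R$ such that in each step, $\Pr(Y\notin R)\le e^{-L}$ and $\mathbb E[(\text{number of tests})\mathbf 1_{Y\in R}]\le4e$.*

*Proof.* Change coordinates so that $\Sigma=I$, and let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$. Let $X\sim\pi$ and $Y\sim\mathcal N(X,\sigma^2I)$. Given $Y$, the accepted point has density proportional to $a(x)\varphi(Y-x)$. This is the conditional law of $X$ given $Y$, so the walk is stationary.

*Spectral gap.* For a weight $\omega\ge0$ and a bounded function $g$, define

$$\mathcal V_\omega=\inf_{c\in\mathbb R}\int(g-c)^2\omega,\qquad \mathcal E_\omega=\inf_{\bar g}\iint\big(g(x)-\bar g(y)\big)^2\omega(x)\varphi(y-x)\,dx\,dy .$$

Both are monotone and homogeneous in $\omega$, and $\mathcal E_\omega$ is superadditive. When $\omega$ is the density of $X$, they equal $\operatorname{Var}g(X)$ and $\mathbb E\operatorname{Var}(g(X)\mid Y)$.

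For $0<s\le1$, the set $K_s=\{\psi\ge s\}$ is convex and lies between $S_{\rm in}$ and $S_{\rm out}$. Hence $\operatorname{Cov}(K_s)\preceq4C_1I$, and by (F1) its Poincaré constant is at most $L$. We claim that

$$\mathcal V_{\mathbf 1_{K_s}}\le\Gamma\,\mathcal E_{\mathbf 1_{K_s}},\qquad\Gamma=2+L/\sigma^2.\tag{4}$$

This is Lemma 3.1 of Klartag [2023], whose argument we recall. Take $X$ uniform on $K_s$ and let $\bar g(y)=\mathbb E[g(X)\mid Y=y]$. Then $\nabla\bar g=\sigma^{-2}\operatorname{Cov}(g(X),X\mid Y)$. Also $\operatorname{Cov}(X\mid Y)\preceq\sigma^2I$ by the inequality of Brascamp and Lieb [1976]. Hence $|\nabla\bar g|^2\le\sigma^{-2}\operatorname{Var}(g(X)\mid Y)$. Poincaré constants are subadditive under convolution, so that of $Y$ is at most $L+\sigma^2$. Now (4) follows from $\operatorname{Var}g(X)=\mathbb E\operatorname{Var}(g(X)\mid Y)+\operatorname{Var}\bar g(Y)$.

Let $c$ and $c_s$ be the averages of $g$ over $S_{\rm in}$ and $K_s$. By Jensen's inequality,

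$$\operatorname{vol}(K_s)(c-c_s)^2\le4\int_{S_{\rm in}}(g-c_s)^2\le4\mathcal V_{\mathbf 1_{K_s}},$$

so $\int_{K_s}(g-c)^2\le5\mathcal V_{\mathbf 1_{K_s}}$. Since $\psi=\int_0^1\mathbf 1_{K_s}\,ds$, (3) and (4) give

$$\mathcal V_a\le5e\int_0^1\mathcal V_{\mathbf 1_{K_s}}ds\le5e\Gamma\,\mathcal E_\psi\le5e^2\Gamma\,\mathcal E_a\le d^2L^4\,\mathcal E_a .$$

Return to $X\sim\pi$. The transition operator of the walk is self-adjoint and positive semidefinite on $L^2(\pi)$. Its quadratic form at a centered $g$ is $\operatorname{Var}\mathbb E[g(X)\mid Y]$. So its norm on centered functions is at most $1-(d^2L^4)^{-1}$.

*Part 1.* Let $p_Y$ be the density of $Y$. Given $Y=y$ in the first step, the next point has density $\rho_y=\varphi(y-\cdot)/p_Y(y)$ relative to $\pi$. By (F2), $S_{\rm out}$ lies in a cube of half-side $r=(d+1)\sqrt{C_1}$. Therefore

$$\mathbb E\|\rho_Y\|_{L^2(\pi)}^2=\iint\frac{\varphi(y-x)^2}{p_Y(y)}\,\pi(dx)\,dy\le\int\sup_{x\in S_{\rm out}}\varphi(y-x)\,dy\le(1+r/\sigma)^d\le e^{dL}.$$

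The remaining $T-1$ steps contract $\|\rho_Y-1\|_{L^2(\pi)}$ by a factor of at most $e^{-2dL}$. So the law after $T$ steps, given the starting point, has expected total variation distance at most $e^{-L}$ from $\pi$. Apply this to both halves of the walk.

*Part 2.* A proposal from $y$ is accepted with probability $u(y)=(a*\varphi)(y)$, and $p_Y=u/Z$. Let $R_i$ be the dilate of $S_{\rm out}$ by $1+i/d$ about its centroid. Then $\operatorname{vol}R_i\le4e^iZ$. For $R=R_1$, the expectation in part 2 equals $\int_Rp_Y/u=\operatorname{vol}(R)/Z\le4e$.

By (F2), $S_{\rm out}$ contains the ball of radius $C_1^{-1/2}$ about its centroid. So a point $y\notin R_i$ is at distance at least $i/(d\sqrt{C_1})$ from $S_{\rm out}$. A separating half-space gives $u(y)\le\exp(-i^2L^2/(2C_1))\le e^{-2Li}$. Summing over the shells $R_{i+1}\setminus R_i$,

$$\Pr(Y\notin R)\le\sum_{i\ge1}4e^{i+1}e^{-2Li}\le e^{-L}.\qquad\square$$

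### A.2 THE IDEAL RUN

Fix $J$ satisfying (1). The *ideal run* is Algorithm 2 without a budget limit, with ideal estimates and tests, and with every draw replaced by an independent sample from the current $\pi$. Line 5 then produces independent samples from the next law $\pi'$, because $a=1$ on the support of the next test.

The *index* of a state is the integer $k$ with $Z/8<2^{-k}\le Z/4$. Put

$$b_k=128J^2\,h_{\min\{k,m\},J}.$$

By (1), we have $J\le L$ and $b_k\le B$. So a phase contains at most $L^2$ rounds with $2^i\le b_k$.

In a round, let $c_0(s)$ be the number of drawn points with $F\ge s$, and let $\mu(s)$ be its expectation. For $s\ge t+\eta$ we have $\mu(s)=Nv(s)/Z$. Ideal estimates satisfy $c(s+\eta')\le c_0(s)\le c(s-\eta')$. Call the round *accurate* if

$$|c_0(s)-\mu(s)|\le\tfrac1{10}\max\{\mu(s),n_0\}\qquad\text{for all }s\in\eta'\mathbb Z.$$

Stop the ideal run with *success* when line 3 records a score above $\tau$. Otherwise, stop it with *failure* when a round is inaccurate or when line 6 produces a state that is not good.

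**Lemma 3.** *Until the ideal run stops, the following hold.*

1. *The indices of successive phases increase strictly and are at most $m+2$.*
2. *Every round of a phase of index $k$ has $2^i\le b_k$.*
3. *Each execution of line 5 uses at most $3N$ draws in conditional expectation.*

*The run stops with success with probability at least $1-2B^2e^{-L}$.*

*Proof.* *Every level selected in line 4 is safe.* Suppose that an accurate round selects $t'$. Both counts in line 4 are at least $n_0$, so

$$\mu(t'+\eta')\ge0.9\,c(t'+2\eta'),\qquad \mu(t'-\eta')\le c(t'-2\eta')/0.9 .$$

The conditions of line 4 now give

$$v(t'-\eta')\le\tfrac{3}{0.81}\,v(t'+\eta')\le4v(t'+\eta'),\qquad Z'\le v(t'-\eta')\le Z/2 .$$

Thus the new state satisfies the volume condition, and its index is larger. A draw passes the new test with probability at least $\mu(t'+\eta')/N\ge0.9n_0/N$, which proves item 3.

*The indices are bounded.* The round that selects $t'$ records a score of at least $t'+\eta'$. So every phase that begins before the run stops has $t+\eta\le\tau$. This also holds for the first phase. Hence $Z\ge v(\tau)\ge2^{-m}$, which gives $k\le m+2$ and proves item 1.

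*Each phase ends in time.* Let $j$ attain the minimum defining $h_{\min\{k,m\},J}$, and write this minimum as $2^j/\Delta^2$. Take the smallest $i$ with $2^{i-j}\ge64j^2/\Delta^2$. Then $2^i\le b_k$ and $\eta'\le\Delta/(8j)$. Suppose that the phase reaches this round and that the round is accurate.

First let $k<m$. Since $v(t+\eta)\ge Z/4\ge2^{-k}$, we have $q_k\ge t+\eta$. Let $s_0$ be the first point of $\eta'\mathbb Z$ strictly above $q_k$, and put $s_l=s_0+6l\eta'$. Then $s_j\le q_{k+j}$, so

$$v(s_0)<2^{-k},\qquad v(s_j)\ge2^{-k-j}.$$

Some $l<j$ therefore satisfies $v(s_l)\le2v(s_{l+1})$. For this $l$,

$$\mu(s_{l+1})\ge N2^{-j}/8=2n_0,\qquad \mu(s_l)\le\min\{2\mu(s_{l+1}),\,N/4\}.$$

Take $t'=s_l+3\eta'$. Then $c(t'+2\eta')\ge0.9\mu(s_{l+1})$ and $c(t'-2\eta')\le1.1\mu(s_l)$. All conditions of line 4 hold, so the phase ends.

Now let $k\ge m$. Let $s$ be the last point of $\eta'\mathbb Z$ that is at most $q_{m+j}=\tau+\Delta$. Then $s>\tau\ge t+\eta$ and $\mu(s)\ge N2^{-m-j}/Z\ge2n_0$. So some drawn point has $F\ge s$. Its score is at least $q_{m+j}-3\eta'>\tau$, and the run stops with success. This proves item 2.

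*Failure is unlikely.* There are at most $(m+1)L^2\le B$ rounds, and each has at most $B$ grid points in $[0,1]$. By Chernoff's bound, each grid point violates accuracy with probability at most $2e^{-n_0/300}\le e^{-L}$.

It remains to check the covariance in line 6. Choose coordinates in which the new $S_{\rm out}$ has centroid $0$ and covariance $I$. The law $\pi'$ is at most four times the uniform law on this set. Let $U=X_2-X_1$. By (F3), for every unit vector $\xi$,

$$\Pr(|U|>4L\sqrt d)\le8e^{1-2L},\qquad \Pr(|\langle\xi,U\rangle|\le1/32)\le1/4 .$$

Also $\mathbb E\,UU^\top\preceq8I$. So the mean of $UU^\top\mathbf 1\{|U|\le4L\sqrt d\}$ lies between $2^{-11}I$ and $8I$. By (F4), we have $2^{-12}I\preceq\Sigma\preceq16I$, except with probability

$$2d\exp(-2^{-18}L^2)+8n_0e^{1-2L}\le e^{-L}.$$

A union bound over rounds and phases finishes the proof. $\square$

### A.3 PROOF OF THEOREM 1

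We show that a copy of Algorithm 2 with parameter $J$ records a score above $\tau$ within its budget, with probability at least $1/2$.

*Adding the walks.* Equip the ideal run with seeds as follows. At each draw, run Algorithm 1 with ideal tests from the current seed. Given the past, couple the resulting pair maximally with a pair of law $\pi\otimes\pi$. Use the latter pair as the output and the new seed. This does not change the law of the ideal run.

Define the *visible history* to consist of the points and estimates of line 3, the accept/reject decisions of line 5, and the points $X_1,\dots,X_{2n_0}$. It determines the states and the stopping time. Given the visible history, the current seed has law $\pi$. This includes the first seed $X_0$ of a phase, because $X_0$ is not used in $\Sigma$. So Lemma 2 applies conditionally at every draw.

*Cost.* Count the cost up to the stopping time, omitting steps with $Y\notin R$. By Lemma 3, a phase of index $k$ makes at most $(L^2+3)2^{J+4}n_0$ draws in expectation. By Lemma 2, each draw has expected cost at most $2T\cdot4e\cdot4L^3/\eta^2$. Here $\eta=1$ in the first phase, and otherwise $\eta^{-2}\le b_{k'}$, where $k'$ is the index of the preceding phase.

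The other estimates in lines 3 and 5 cost at most $64(L^2+3)n_0L^3b_k$ in expectation. Since $\sum_{k\le m+2}b_k\le384L^2H_J$, the expected total is at most

$$C\,d^4\,2^JH_J\,L^{16}\le\frac{B}{4L^2}.$$

By Markov's inequality, this cost exceeds $B/L^2$ with probability at most $1/4$.

The expected number of steps is at most $B$. By Lemma 2, except with probability $3Be^{-L}$, no step has $Y\notin R$ and all the maximal couplings agree.

*Real estimates.* Every precision used before the stopping time satisfies $\eta^{-2}\le\max_kb_k$. Hence $\zeta\le\eta/(2L)$. By Hoeffding's inequality, an estimate differs from its mean by more than $\eta/(2L)$ with probability at most $2e^{-2L}$. When this does not happen, clipping has no effect, and a point outside $S_{\rm out}$ is accepted with probability at most $e^{1-L}$. So each real call can be coupled with the ideal call to agree except with probability $3e^{-L}$. A copy makes at most $B$ calls.

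Together with Lemma 3, these bounds show that the copy records a score above $\tau$ with probability at least $3/4-8B^2e^{-L}\ge1/2$.

*The output.* Some copy with parameter $J$ succeeds with probability at least $1-\delta/2$. With probability at least $1-2Be^{-2L}\ge1-\delta/2$, every score of every point $x$, in all copies, is at most $F(x)+\zeta$. On these two events, $F(\hat x)>\tau-\zeta$. The case $\zeta=0$ is the first claim.

For the bound in terms of $H^2$, choose a minimizing $j$ for each $h_k$ with $k\le m$, and let $J$ be the largest of these. Then $H_J=H$. All gaps are at most $1$, so $2^J\le\max_kh_k\le H$.

Finally, a Gaussian proposal takes $O(d^2)$ operations and is charged at least one sample. Line 4 takes $O(N+1/\eta')$ operations. Line 6, including a factorization of $\Sigma$, takes $O(n_0d^2)$. The total is $O(d^2B)$. $\square$

### A.4 PROOF OF THEOREM 2

*Upper bound.* We maintain an interval $I$ and the highest lower confidence bound $\ell$ found so far, attained at a point $y$. The invariant is that $F<\ell$ outside $I$, and that $|I|\le4\cdot2^{-k}$ at the start of stage $k=0,\dots,m$. Initially $I=[0,1]$.

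In stage $k$, write $h_k=2^j/\Delta^2$ for a minimizing $j$. Estimate $F$ to accuracy $\Delta/5$ on a grid of $O(2^j)$ points of $I$ that includes its endpoints and has spacing at most $2^{-k-j-1}$. Update $\ell$ and $y$.

If $\{F\ge q_{k+j}\}\subset I$, this set contains a grid point. If not, then $\ell>q_{k+j}$ already. In either case, $\ell\ge q_{k+j}-2\Delta/5$ after the update. For $k=m$ this gives $F(y)>\tau$.

For $k<m$, cut $I$ at the nearest grid point on each side of $y$ whose upper confidence bound is below $\ell$, if there is one. By unimodality, $F<\ell$ still holds outside $I$. Every grid point with $F\le q_k$ has its upper confidence bound below $\ell$. The interval $\{F>q_k\}$ has length at most $2^{-k}$, so the new $I$ has length at most $2\cdot2^{-k}$.

There are $O(H)$ estimates in total. With $O(\Delta^{-2}\log H)$ samples for each, all are accurate with probability at least $1/2$. The total cost is $O(H\log H)$.

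*Lower bound.* We use Bernoulli samples, for which

$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q)\big)\le\tfrac{16}{3}(p-q)^2\qquad(p,q\in[1/4,3/4]).\tag{5}$$

The functions depend only on the first coordinate, so we describe them on $[0,1]$. Let $Q(u)=\max\{t:v(t)\ge u\}$ for $u>0$, and $Q(0)=F_*$. Choose $\theta$ uniformly in $[0,1]$, and let $I_k$ be the dyadic interval of length $2^{-k}$ containing it. Set

$$r(\theta)=0,\qquad r(x)=2^{-k-1}+\operatorname{dist}(x,I_{k+1})\quad\text{for }x\in I_k\setminus I_{k+1}.$$

Each set $\{r\le u\}$ is an interval of length $u$. Hence $F_\theta=Q\circ r$ is unimodal with profile $v$. Outside $I_k$ it is at most $q_k$ and is determined by $I_k$.

Let $m'$ be the first index with $q_{m'}\ge F_*-\varepsilon/2$. Take an algorithm attaining $B'$, fix $k\le m'-4$, and condition on $I_k$. A successful output lies in $I_{m'-1}\subset I_{k+3}$. For each $x\in I_k$,

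$$\mathbb E_\theta\big(F_\theta(x)-q_k\big)^2\le V_k:=\sum_{j\ge1}2^{-j}(q_{k+j}-q_k)^2 .$$

Let $N_k=\lfloor1/(200V_k)\rfloor$ and suppose that $N_k\ge1$. Observe the algorithm until it ends or has taken $N_k$ samples in $I_k$. Compare this with the reference experiment in which the objective is replaced by $q_k$ on $I_k$. In the reference experiment, $\theta$ is independent of the observations. By (5), the chain rule and Pinsker's inequality, the two joint laws of $\theta$ and the observations are within total variation distance $1/8$.

Let $E$ be the event that one of the following occurs:

- the algorithm ends with fewer than $N_k$ samples in $I_k$, and its output lies in $I_{k+3}$;
- it takes $N_k$ samples in $I_k$, and at least half of them lie in $I_{k+3}$.

In the reference experiment, $\Pr(E)\le1/4$ by Markov's inequality. So $\Pr(E)\le3/8$ in the true experiment. With probability at least $1/8$, the algorithm succeeds and $E$ fails. It then takes at least $N_k/2$ samples in $I_k\setminus I_{k+3}$. Each point belongs to at most three of these sets, so

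$$\sum_{k\le m'-4}N_k\le48B'.$$

Telescoping gives $\sum_kV_k\le\sum_jj2^{-j}=2$, so at most $400$ indices have $N_k=0$. Hence $\sum_{k\le m'-4}1/V_k\le C(B'+1)$.

Let $h_k'=\min_j2^j/(q_{k+j}-q_k)^2$. Splitting the series for $V_k$ at $j=\lceil\log_2h_k'\rceil$ gives $V_k\le(2+\log_2h_k')/h_k'$. Therefore $h_k'\le CV_k^{-1}\log(2/V_k)$. Since $h_k\le h_k'$, the terms of $H$ with $k\le m'-4$ sum to at most $C(B'+1)\log(B'+2)$.

At most four terms remain, because $m\le m'$. The choice $j=3$ bounds each of them by $32/\varepsilon^2$. $\square$

### A.5 PROOF OF COROLLARY 2

Let $\phi_*=\max\phi$, and assume that $\varepsilon\le\phi_*$, since otherwise there is nothing to prove. Let $p_k$ be the dyadic quantiles of $\phi$, and put $\Delta_k=\phi_*-p_k$. Contracting $\{\phi\ge p_k\}$ by the factor $2^{-1/d}$ toward a maximizer shows that

$$\Delta_{k+1}\le2^{-1/d}\Delta_k\le\big(1-\tfrac1{2d}\big)\Delta_k .$$

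Since $g$ is strictly increasing, $g(p_k)\le q_k\le g(p)$ for all $p\in(p_k,1]$.

Take the target $\tau=g(\phi_*-\varepsilon)$. For $k<m$ we have $\Delta_k>\varepsilon$ and $q_{k+1}-q_k\ge\kappa(\Delta_k/2d)^\rho$. Also $\Delta_m\le\varepsilon$, so $q_{m+1}-\tau\ge\kappa(\varepsilon/2d)^\rho$. Summing the geometric series gives

$$H_1\le2(2d+1)\,\kappa^{-2}(2d/\varepsilon)^{2\rho}.$$

Apply Theorem 1 with $J=1$. The inequality $F(\hat x)>\tau$ implies $\phi(\hat x)>\phi_*-\varepsilon$. $\square$

## B PROOFS FOR SECTION 4

The function $G_P$ in (2) is an infimum of log-affine functions, so it is log-concave and upper semicontinuous. The choice $\xi=0$ shows that $G_P\le1$. If $P$ always lies in the unit cube, then $G_P$ vanishes outside the cube.

### B.1 PROOF OF LEMMA 1

Put

$$\lambda=\sqrt{\log D},\qquad A=\frac{D-2}{\lambda+1},\qquad s=(2D)^{-1/\lambda},$$

with $D$ so large that $\lambda\ge1$ and $A\ge4$. Define

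$$P_j=\Big\{y\in[0,1]^D:\ \ y_j\le s/2,\quad y_i\ge s\text{ for }i\ne j,\quad \prod_{i\ne j}y_i\ge e^{-(A-1)}\Big\}.$$

These sets are compact, convex and pairwise disjoint, and they have the stated symmetry.

For $y$ uniform in the cube, the variables $z_i=\log(1/y_i)$ are independent standard exponentials. The sum $X_j=\sum_{i\ne j}z_i$ has the log-concave density $p(x)=x^{D-2}e^{-x}/(D-2)!$ on $x>0$. Since $(\log p)'(A)=\lambda$,

$$p(A-x)\le p(A)e^{-\lambda x}\qquad\text{for all real }x.\tag{6}$$

*The volume of $P_j$.* Given $X_j=x\le A-1$, the vector $(z_i)_{i\ne j}$ is uniform on a simplex. So for $i\ne j$,

$$\Pr(y_i<s\mid X_j=x)=\Big(1-\frac{\log(1/s)}{x}\Big)_+^{D-2}\le s^{\lambda+1}\le\frac1{2D}.$$

By a union bound, all these coordinates are at least $s$ with conditional probability at least $1/2$. The coordinate $y_j$ is independent of them, and $p$ increases on $[0,A]$. Therefore

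$$w\ge\frac s4\Pr(X_j\le A-1)\ge\frac s4\,p(A-2)\ge\frac s4\Big(1-\frac2A\Big)^{D-2}p(A)\ge\frac s4\,e^{-4(\lambda+1)}p(A).\tag{7}$$

*The integral of $G_P$.* Let $\theta=\lambda+\frac12$. For $y\in(0,1]^D$, choose $\xi_i=-\theta/y_i$. Let $y'\in P_j$. We use $1-u\le\log(1/u)$ in the coordinates $i\ne j$, and $1-u\le1$ in coordinate $j$. This gives

$$\langle\xi,y'-y\rangle=\theta\sum_i\Big(1-\frac{y_i'}{y_i}\Big)\le\theta\Big(1+\sum_{i\ne j}\log\frac{y_i}{y'_i}\Big)\le\theta(A-X_j).$$

Together with $G_P\le1$, this yields

$$G_P(y)\le\mathbf 1\Big\{\sum_iz_i\le A\Big\}+\frac1D\sum_je^{\theta(A-X_j)}\,\mathbf 1\{z_j>A-X_j\}.$$

By (6), the first term has integral at most $\Pr(X_1\le A)\le p(A)/\lambda\le p(A)$. Since $z_j$ is independent of $X_j$, the second has integral

$$\int p(A-x)\,e^{\theta x}\min\{1,e^{-x}\}\,dx\le p(A)\int e^{-|x|/2}\,dx=4p(A).$$

Combining these bounds with (7), for large $D$ we obtain

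$$\frac1w\int G_P\le20\,(2D)^{1/\lambda}e^{4(\lambda+1)}\le e^{6\lambda}.\qquad\square$$

### B.2 PROOF OF THEOREM 3

Fix $D$ so large that Lemma 1 applies and

$$\gamma\Big(\frac12+\frac6{\sqrt{\log D}}\Big)<1.\tag{8}$$

Let $n=\lfloor d/D\rfloor$. Coordinates that the objective ignores affect neither its profile nor the argument below, so we may assume that $d=nD$. Put $M=D^{n/2}$.

Choose $\alpha$ uniformly in $\{1,\dots,D\}^n$. The *peak* is $P_\alpha=P_{\alpha_1}\times\dots\times P_{\alpha_n}$. There are $M^2$ possible peaks, which are disjoint and have volume $w^n$. Let $G$ be the function (2) for the random set $P_\alpha$. By independence it is the product of the functions for the $n$ blocks, so

$$\int G\le e^{6n\sqrt{\log D}}\,w^n .$$

**Step 1: the plateau.** Define

$$K=\{G\ge1/M\},\qquad S_\alpha=\operatorname{conv}(K\cup P_\alpha).$$

The set $K$ is a compact convex subset of the cube and does not depend on $\alpha$. We claim that

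$$\Pr(x\in S_\alpha)\le G(x)<1/M\qquad\text{for every }x\notin K.\tag{9}$$

Take any $\xi$ for which the expectation in (2) has a value $u<1/M$ at $x$. For $x'\in K$,

$$1/M\le G(x')\le u\,e^{\langle\xi,x-x'\rangle},$$

so $\langle\xi,x'-x\rangle<0$. Therefore $x\in S_\alpha$ forces $\max_{y\in P_\alpha}\langle\xi,y-x\rangle\ge0$. By Markov's inequality, this has probability at most $u$. Taking the infimum over $\xi$ proves (9).

Permutations of the coordinates within blocks preserve $K$ and act transitively on the peaks. So all the sets $S_\alpha$ have the same volume. By (9),

$$\operatorname{vol}S_\alpha\le\operatorname{vol}K+\int G\le(M+1)\int G\le2M\,e^{6n\sqrt{\log D}}\,w^n.\tag{10}$$

**Step 2: the slope.** By Jensen's inequality, the function $G_P$ of Lemma 1 equals $1$ on the Minkowski average $\frac1D\sum_jP_j$. This convex body is invariant under permutations, so it has an interior point on the diagonal. Hence $K$ contains a cube $o+[-\rho,\rho]^d$, where all coordinates of $o$ are equal and $\rho\in(0,1/2]$ depends only on $D$.

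Let $\Lambda_r(x)=o+e^r(x-o)$, and put $S_\alpha(r)=\operatorname{conv}(\Lambda_rK\cup P_\alpha)$ for $r\ge0$. These sets increase with $r$. They are convex and contain $o$, so

$$S_\alpha(r+r')\subset\Lambda_{r'}S_\alpha(r)\qquad(r,r'\ge0).\tag{11}$$

On the unit cube, define

$$g(x)=\min\{r\ge0:x\in\Lambda_rK\},\qquad g_\alpha(x)=\min\{r\ge0:x\in S_\alpha(r)\}.$$

The minima exist by compactness and (11). We have $0\le g_\alpha\le g\le r_0$, where $r_0=\log(1/\rho)$.

Let $0\le r<g(x)$, so that $\Lambda_r^{-1}x\notin K$. By (11), the event $g_\alpha(x)\le r$ implies $\Lambda_r^{-1}x\in S_\alpha$. By (9), it has probability at most $1/M$. Letting $r$ increase to $g(x)$ gives

$$\Pr\big(g_\alpha(x)\ne g(x)\big)\le1/M\qquad\text{for every }x.\tag{12}$$

Now put $\beta=1/(4r_0\sqrt M)$ and define

$$F_\alpha=\tfrac12-\beta g_\alpha+\tfrac14\mathbf 1_{P_\alpha},\qquad F_0=\tfrac12-\beta g .$$

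These functions take values in $[1/4,3/4]$. Each nonempty set $\{F_\alpha\ge t\}$ is either $P_\alpha$ or the intersection of some $S_\alpha(r)$ with the cube. So $F_\alpha$ is unimodal. By symmetry, all the $F_\alpha$ have the same profile $v$. The $1/8$-optimal points of $F_\alpha$ are exactly the points of $P_\alpha$.

**Step 3: every algorithm needs order $M^2$ samples.** A fixed point lies in $P_\alpha$ with probability at most $M^{-2}$. Outside $P_\alpha$ we have $|F_\alpha-F_0|\le M^{-1/2}$. With (12), this gives

$$\mathbb E_\alpha\big(F_\alpha(x)-F_0(x)\big)^2\le\frac2{M^2}\qquad\text{for every }x.$$

Run any algorithm with budget $B\le M^2/100$ on Bernoulli samples. If the objective is $F_0$, the transcript is independent of $\alpha$, and the output lies in $P_\alpha$ with probability at most $M^{-2}$.

Compare the joint law of $\alpha$ and the transcript under $F_0$ with that under $F_\alpha$. By (5) and the chain rule, the relative entropy of the first with respect to the second is at most $32B/(3M^2)$. By Pinsker's inequality, their total variation distance is below $1/4$. So the average success probability under $F_\alpha$ is below $1/2$, and

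$$B_d(v,1/8)\ge M^2/100.\tag{13}$$

**Step 4: the hardness is close to $M$.** Let $\varepsilon\in\{1/8,1/16\}$, and put $W(r)=\operatorname{vol}(S_\alpha(r)\cap[0,1]^d)$. Then $v(t)=w^n$ for $1/2<t\le3/4$, and $v(1/2-\beta r)=W(r)$ for $r\ge0$. Hence $m$ is the first index with $2^{-m}\le w^n$. In particular, $q_m=3/4$ and $m=O_D(n)$.

Contraction toward $o$ maps the cube into itself. So (11) gives

$$W(r)\le W(r+r')\le e^{dr'}W(r),$$

and $W$ is continuous. We bound $h_k$ for $k\le m$ in two cases.

If $2^{-k-1}\ge W(0)$, choose $r$ with $W(r)=2^{-k-1}$. Then $q_{k+1}\ge1/2-\beta r$ and $q_k\le1/2-\beta(r+d^{-1}\log2)$. The choice $j=1$ gives

$$h_k\le\frac{2d^2}{(\beta\log2)^2}=O_D(n^2M).$$

If $2^{-k-1}<W(0)$, choose $j=\max\{1,m-k\}$. Then $2^j\le4W(0)/w^n$, and the gap in Definition 3 is at least $1/16$. By (10),

$$h_k\le2048\,M\,e^{6n\sqrt{\log D}} .$$

Summing over $k$, we obtain

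$$\log H(v,\varepsilon)\le n\log D\,\Big(\frac12+\frac6{\sqrt{\log D}}\Big)+O_D(\log n).$$

By Theorem 2, $\log B_1(v,\varepsilon)$ satisfies the same bound. By (13), $\log B_d(v,1/8)\ge n\log D-5$. The theorem now follows from (8). $\square$

### B.3 PROOF OF THEOREM 4

For $(x,y)\in[0,1]^2$, let $\ell(x,y)$ be the largest $i\le s$ such that $x$ and $y$ lie in the same dyadic interval of length $2^{-i}$. The set $\{\ell=s\}$ consists of $2^s$ diagonal squares. Give these squares the ranks $1,\dots,2^s$ in uniformly random order. On the square of rank $r$, increase $\ell$ by $s-\lceil\log_2r\rceil$. Let $F=\ell/(2s)$.

Each axis-parallel line meets exactly one diagonal square. Along such a line, every set $\{F\ge t\}$ is a dyadic interval or is empty. So $F$ is unimodal in each coordinate.

For $0\le k\le2s$ we have $\operatorname{vol}\{\ell\ge k\}=2^{-k}$, and hence $q_k=k/(2s)$. For $\varepsilon=1/4$ this gives $m=3s/2$ and $h_k\le8s^2$. Thus $H\le16s^3$.

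The $1/4$-optimal points form the squares of rank at most $2^{s/2-1}$. Evaluations outside the diagonal squares reveal nothing about the ranks. Count the output as one more evaluation. The ranks of the distinct squares examined form a sample without replacement, so the success probability is at most $(B+1)2^{-s/2-1}$. This reaches $1/2$ only if $B\ge2^{s/2}-1$. $\square$
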